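# On the Quantum Memory Complexity of Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distribution testing by a time-invariant machine that reads an unlimited stream of classical i.i.d. samples and keeps only a noiseless quantum system of dimension $D$ between them. A classical machine needs $\Omega(n+1/\varepsilon)$ states to test whether a distribution on $[n]$ is uniform or $\varepsilon$-far from uniform. We show that the least quantum dimension is $\sqrt{(1-\varepsilon)n}+O(1)$, uniformly in $\varepsilon$ and in the error probability.

This comes from a characterization that covers any simple null hypothesis and any closed alternative. If $\kappa$ expectations are needed to tell the two apart, then the least dimension is $\Theta(\sqrt\kappa)$, and it is $\sqrt\kappa+O(1)$ when all the distributions have full support. As a result, every classical $S$-state test for such a problem can be replaced by a quantum test of dimension at most $\sqrt{2S}+4$ with arbitrarily small error.

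At constant error, uniformity can also be tested with dimension $O(\sqrt n)$ and $O(n/\varepsilon^2)$ samples. For even $n$ and $\varepsilon\le1/3$, no machine of polynomial dimension saves more than a factor $O(\log n)$ in samples. We also give bounds for composite null hypotheses and for quantum samples.

## 1. Introduction

When samples are plentiful, the cost of a statistical test lies in what it must remember about them. Berg, Ordentlich and Shayevitz (2022) posed this question for *uniformity testing*, where one must decide whether a distribution $p$ on $[n]$ is the uniform distribution $u$ or satisfies $d_{\mathsf{TV}}(p,u)>\varepsilon$. With unlimited samples, they showed that $O(n\log n/\varepsilon)$ memory states suffice and that $\Omega(n+1/\varepsilon)$ are necessary.

The two terms in their lower bound have different origins. The term $1/\varepsilon$ reflects the limited sensitivity of a small Markov chain, discovered by Hellman and Cover (1970). The term $n$ comes from linear algebra: the stationary equations are linear in $p$, so a small machine is blind to a large subspace of perturbations. Aaronson and Drucker (2011) showed that, for two coins, the first obstruction disappears when the memory is quantum. We ask what remains of the second. For a simple null hypothesis it turns out to be the only obstruction, and it determines the memory almost exactly.

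Formally, let $X_1,X_2,\ldots$ be i.i.d. with law $p$ on $[n]$. A *$D$-dimensional tester* consists of an initial density matrix $\rho_0$ on $\mathbb C^D$, a quantum channel $\Phi_x$ for each $x\in[n]$, and an operator $0\preceq\Pi\preceq I$. The memory evolves by
$$\rho_t=\Phi_{X_t}(\rho_{t-1}).$$
If stopped at time $t$, the tester decides $\mathcal H_1$ with probability $\operatorname{tr}(\Pi\rho_t)$, and $\mathcal H_0$ otherwise. Put
$$a(p)=\lim_{t\to\infty}\frac1t\sum_{i=1}^t\mathbb E\operatorname{tr}(\Pi\rho_i).$$

For sets of distributions $\Theta_0,\Theta_1$ and $0<\delta<1/2$, the *quantum memory complexity* $Q^*(\Theta_0,\Theta_1,\delta)$ is the least $D$ for which some tester has $a\le\delta$ on $\Theta_0$ and $a\ge1-\delta$ on $\Theta_1$. Requiring $\rho_0$ and all channel outputs to be diagonal gives the randomized finite-state machines, whose memory complexity we denote by $S^*$. As in the classical model, only the memory kept between samples is charged, and the update rule is exact and may depend on the problem and on $\delta$.

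Our first result settles uniformity testing, and identity testing against any reference distribution, up to an additive constant.

**Theorem 1.** *Let $q$ be a distribution on $[n]$, let $0<\varepsilon<1$, and let $k$ be the least size of a set $A$ with $q(A)\ge1-\varepsilon$. For every $0<\delta<1/2$,*
$$\sqrt k\ \le\ Q^*\big(q,\{p:d_{\mathsf{TV}}(p,q)>\varepsilon\},\delta\big)\ \le\ \sqrt k+4 .$$
*For uniformity testing, $k=\lceil(1-\varepsilon)n\rceil$.*

Thus $\frac12\log_2n+O(1)$ qubits suffice however small $\varepsilon$ and $\delta$ are.

For a general alternative $\Theta$, let $\kappa(q,\Theta)$ be the least number of functions $g_1,\ldots,g_\kappa:[n]\to\mathbb R$ such that every $p\in\Theta$ has $\mathbb E_pg_j\ne\mathbb E_qg_j$ for some $j$.

**Theorem 2.** *Let $\Theta$ be a nonempty closed set of distributions, let $q\notin\Theta$, and put $\kappa=\kappa(q,\Theta)$. For every $0<\delta<1/2$,*
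$$\sqrt{\kappa/2+1}\ \le\ Q^*(q,\Theta,\delta)\ \le\ \sqrt{\kappa-1}+4 .$$
*If $q$ and all members of $\Theta$ have full support, the lower bound improves to $\sqrt{\kappa+1}$.*

The same quantity bounds the classical complexity from below. The saving is therefore at least quadratic for every such problem.

**Corollary 3.** *For $q$ and $\Theta$ as in Theorem 2 and all $\delta,\delta'\in(0,1/2)$,*
$$Q^*(q,\Theta,\delta)\le\sqrt{2S^*(q,\Theta,\delta')}+4 .$$
*Under the full support assumption, the factor $2$ can be dropped.*

The machine behind these results is very slow. For uniformity testing, a constant factor more dimension makes it nearly optimal in samples among machines of polynomial dimension.

**Theorem 4.**

*(a) For $0<\varepsilon<1$ and $0<\delta<1/2$, there is a uniformity tester of dimension $2\lceil50\sqrt n\rceil+2$ and error at most $\delta$. Under every $p$, it halts after $O(n/(\varepsilon^2\delta^3))$ samples in expectation.*

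*(b) Let $n$ be even, $\varepsilon\le1/3$ and $D\ge2$. If a $D$-dimensional uniformity tester has error at most $1/3$ after $T$ samples, then $T\ge n/(120\,\varepsilon^2\log_2D)$. This holds even if its channels depend on time.*

For composite nulls, polynomials take the place of expectations. An *algebraic branching program* of size $s\ge2$ has vertices $1,\ldots,s$ and an affine function of $p$ on each edge $(j,k)$ with $j<k$. It computes the sum, over all paths from $1$ to $s$, of the product of the labels along the path. Let $b^*$ be the least size for which two programs compute polynomials $f_0,f_1$ satisfying
$$|f_{1-i}|<\sqrt\delta\,|f_i|\quad\text{on }\Theta_i,\qquad i=0,1. \tag{1}$$

**Theorem 5.** *Let $\Theta_0,\Theta_1$ be disjoint closed sets of distributions and let $0<\delta\le1/3$. Then $Q^*\le4\lceil\sqrt{b^*+1}\rceil+2$. If all their members have full support, then also $Q^*=\Omega((b^*)^{1/6})$.*

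**Corollary 6.** *Let $0<\delta\le1/3$. The implied constants below are absolute.*

*(a) Let $n,m\ge2$ and $0<\varepsilon\le1/24$. Testing whether a distribution on $[n]\times[m]$ is a product, or is at distance at least $\varepsilon$ from every product, has $Q^*=\Theta(\sqrt{nm})$.*

*(b) Let $\tau\ge0$, $\varepsilon>0$ and $\tau+\varepsilon<1$. Testing $d_{\mathsf{TV}}(p,u)\le\tau$ against $d_{\mathsf{TV}}(p,u)\ge\tau+\varepsilon$ has*
$$\sqrt{(1-\tau-\varepsilon)n}\ \le\ Q^*=O\Big(\sqrt{n\log^3(2/\varepsilon)\log(1/\delta)}\Big).$$

Finally, the samples may be copies of a quantum state $\omega$ on $\mathbb C^d$. The update is then a fixed channel from the memory and one copy to the memory.

**Theorem 7.** *Let $0<\varepsilon<1$, $0<\delta<1/2$ and $k=\lceil(1-\varepsilon)d\rceil$. Testing $\omega=I/d$ against $\frac12\|\omega-I/d\|_1>\varepsilon$ has $k\le Q^*\le k+4$ and $S^*\ge k^2$.*

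## 2. Related work

Testing with a time-invariant finite memory goes back to Hellman and Cover (1970), and the area is surveyed by Berg et al. (2024). Our dimension lower bounds build on the null-space argument of Berg et al. (2022), including their device of restarting a reducible machine. Classical trade-offs between samples and memory were studied by Diakonikolas et al. (2019) and Canonne and Yang (2023). Theorem 4(b) carries the information argument of the former over to quantum memory, using the prior of Paninski (2008).

The closest quantum work concerns a single coin. Aaronson and Drucker (2011) use a rotating qubit and two halting states to separate two given biases with constant advantage. They reach error $\delta$ with $\mathrm{poly}(1/\delta)$ states, and they observe that acceptance probabilities are rational functions of the bias. Kindler and O'Donnell (2017) show that no single quantum automaton separates a fair coin from all biased coins. Lemma 8 below is a many-symbol form of the continuity result behind their theorem. We know of no earlier determination of how the required dimension grows with the alphabet.

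Several of our tools are borrowed:

- Small random rotations approximate evolution under their mean Hamiltonian. This principle appears in Campbell (2019) and underlies the oracle sketching of Zhao et al. (2026).
- A linear automaton can be embedded as a small perturbation of a uniform state. This idea is due to Turakainen (1969). Chen and Wu (2026) use its quantum form to prove a quadratic gap between quantum and probabilistic automata with a strict cutpoint, where the acceptance margin may be arbitrarily small.
- The trace norm has large almost Euclidean sections (Figiel, Lindenstrauss and Milman, 1977). Lemma 10 is an instance of this.

## 3. Preliminaries

### 3.1 Notations

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm. Channels are completely positive trace-preserving maps, and they contract the trace norm. We regard them as linear maps on the Hermitian matrices, a real space of dimension $D^2$. The identity map is $\mathrm{id}$.

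For $v\in\mathbb R^n$ put $\Phi_v=\sum_xv_x\Phi_x$, so that $\mathbb E\rho_t=\Phi_p^t\rho_0$. Let $\mathcal Z=\{v:\sum_xv_x=0\}$. Then $\kappa(q,\Theta)$ is the least codimension in $\mathcal Z$ of a subspace $V$ with $(q+V)\cap\Theta=\emptyset$.

The machines we construct *halt*: they have two extra absorbing basis states, one for each decision. Each step begins by measuring whether the memory is in one of them. Then $a(p)$ is the probability of halting with $\mathcal H_1$.

### 3.2 Limiting states and small rotations

The powers of $\Phi_p$ are bounded. Hence $E_p=\lim_t\frac1t\sum_{i\le t}\Phi_p^i$ exists, and it is the projection onto $\ker(\mathrm{id}-\Phi_p)$ along $\operatorname{im}(\mathrm{id}-\Phi_p)$. We have $a(p)=\operatorname{tr}(\Pi E_p\rho_0)$, and
$$\rho_0=E_p\rho_0+(\mathrm{id}-\Phi_p)G_p,\qquad G_p=(\mathrm{id}-\Phi_p+E_p)^{-1}(\rho_0-E_p\rho_0). \tag{2}$$

For $0<\gamma<1$, define the channel
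$$R_{p,\gamma}=\gamma\big(\mathrm{id}-(1-\gamma)\Phi_p\big)^{-1}=\gamma\sum_{t\ge0}(1-\gamma)^t\Phi_p^t .$$
The state $R_{p,\gamma}\rho_0$ is stationary for the machine that restarts with probability $\gamma$ at each step. Since $R_{p,\gamma}(\mathrm{id}-\Phi_p)=\gamma(\mathrm{id}-R_{p,\gamma}\Phi_p)$, equation (2) gives
$$\|R_{p,\gamma}\rho_0-E_p\rho_0\|_1\le2\gamma\|G_p\|_1 . \tag{3}$$

**Lemma 8.** *The map $p\mapsto E_p$ is continuous on the distributions of full support.*

The proof is in Appendix A.

**Lemma 9.** *Let $H_1,\ldots,H_n$ be Hermitian with $\|H_x\|\le h$. Put $H(p)=\sum_xp_xH_x$ and $\mathcal U_p(\rho)=\sum_xp_xe^{-i\eta H_x}\rho e^{i\eta H_x}$. For every state $\rho$ and integer $t\ge0$,*
$$\big\|\mathcal U_p^t(\rho)-e^{-it\eta H(p)}\rho e^{it\eta H(p)}\big\|_1\le4t\eta^2h^2 .$$

*Proof.* If $\|H\|\le h$, the second derivative of $e^{-i\eta H}\rho e^{i\eta H}$ in $\eta$ has trace norm at most $4h^2$. For $t=1$, both states are therefore within $2\eta^2h^2$ of $\rho-i\eta[H(p),\rho]$. For larger $t$, telescope and use contraction. ∎

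## 4. Upper Bounds

As a warm-up, suppose that a single function $g$ separates the hypotheses, with $\mathbb E_qg=0$. Following Aaronson and Drucker, rotate a qubit by the angle $\eta g(X_t)$ at each step. After about $1/\eta$ steps the qubit has barely moved under $q$, while under the alternative it has turned by an angle that does not vanish with $\eta$. Treating $\kappa$ functions one at a time would cost dimension at least $\kappa$, just to remember which one is being tested.

Instead we treat them all at once. An $r\times r$ Hamiltonian has $r(r-1)$ real off-diagonal parameters, and each can hold one expectation. An alternative may make only one entry nonzero, so we need a detector that responds to any single entry and uses almost no further memory. We get one by arranging the $r$ basis states as a ladder that is very hard to climb. Any nonzero entry lets the machine skip a rung.

### 4.1 Proof of the upper bounds in Theorems 1 and 2

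Choose $V\subseteq\mathcal Z$ of codimension $\kappa\ge1$ with $(q+V)\cap\Theta=\emptyset$. Let $r\ge2$ be the least integer with $r(r-1)\ge\kappa$. There is a linear map $L$, with kernel $V$, from $\mathcal Z$ to the $r\times r$ Hermitian matrices with zero diagonal. Set $H_x=L(e_x-q)$, and scale $L$ so that $\|H_x\|\le1/2$ for all $x$. Then $H(p)=L(p-q)$ vanishes at $q$ and nowhere on $\Theta$.

**The machine.** It has levels $|1\rangle,\ldots,|r\rangle$, two halting states, and parameters $\alpha,\eta\in(0,1/2]$. It starts at level $1$. On reading $x$, it applies $e^{-i\eta H_x}$. Then, with probability $\eta$, it measures the level, which ends the current *epoch*. If the outcome is $j$, it does one of three things:

- With probability $\alpha^2$, it climbs to level $j+1$. If $j=r$, climbing means halting with $\mathcal H_1$.
- With probability $\alpha^{2r-1}$, it halts with $\mathcal H_0$.
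- Otherwise, it resets to level $1$.

**One epoch.** Let $W^\eta_p(j,k)$ be the probability that an epoch started at level $j$ has outcome $k$. The length $N$ of an epoch is geometric with mean $1/\eta$. By Lemma 9, $W_p^\eta(j,k)$ is within $\eta$ of $\mathbb E|\langle k|e^{-i\eta NH(p)}|j\rangle|^2$.

As $\eta\to0$, the variable $\eta N$ converges in law to a standard exponential. The function inside the expectation is bounded and Lipschitz in $\eta N$, uniformly in $p$. Hence, uniformly in $p$,
$$W^\eta_p(j,k)\ \longrightarrow\ W_p(j,k)=\int_0^\infty e^{-s}\,|\langle k|e^{-isH(p)}|j\rangle|^2\,ds. \tag{4}$$

The stochastic matrix $W_p$ has three properties.

1. $W_q$ is the identity.
2. $W_p(j,j)\ge1/2$. Indeed, the part of $e^{-isH(p)}|j\rangle$ orthogonal to $|j\rangle$ has norm at most $s/2$, and $\int_0^\infty e^{-s}s^2/4\,ds=1/2$.
3. There is $c>0$ with $\max_{j<k}W_p(j,k)\ge c$ for all $p\in\Theta$. Indeed, $\langle k|H(p)|j\rangle\ne0$ for some $j<k$, so the integrand in (4) is positive for small $s>0$. The maximum is thus positive and continuous on the compact set $\Theta$.

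**The error.** We first analyze the machine with $W_p$ in place of $W_p^\eta$. A *round* starts at level $1$ and lasts until the next reset or halt. Let $w_i$ be the probability that a round halts with $\mathcal H_i$. The machine decides $\mathcal H_i$ with probability $w_i/(w_0+w_1)$.

Each epoch ends the round with probability at least $3/4$, so the expected number of epochs in a round lies between $1$ and $2$. Therefore
$$\alpha^{2r-1}\le w_0\le2\alpha^{2r-1}.$$

Under $q$, halting with $\mathcal H_1$ requires $r$ consecutive climbs. So $w_1=\alpha^{2r}$, and the error is at most $\alpha$.

Under $p\in\Theta$, take $j<k$ with $W_p(j,k)\ge c$. Consider the round in which the epoch started at $j$ has outcome $k$, every other epoch returns its starting level, and every epoch is followed by a climb. This round halts with $\mathcal H_1$ after $j+r-k\le r-1$ epochs. Hence
$$w_1\ge c\,2^{-r}\alpha^{2r-2},$$
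and the error is at most $2^{r+1}\alpha/c$.

Fix $\alpha$ so that both error bounds are at most $\delta/2$. For this $\alpha$, both $w_0$ and $w_1$ are uniformly convergent series of polynomials in the entries of the epoch matrix. So $w_1/(w_0+w_1)$ is uniformly continuous on the stochastic matrices. By (4), the actual machine has error at most $\delta$ once $\eta$ is small enough.

**The dimension.** Minimality of $r$ gives $(r-1)(r-2)\le\kappa-1$. Therefore
$$D=r+2\le\tfrac72+\sqrt{\kappa-\tfrac34}\le\sqrt{\kappa-1}+4,$$
which is the upper bound in Theorem 2.

For Theorem 1, choose a set $A$ with $|A|\le k+1$ and $q(A)>1-\varepsilon$. A distribution that agrees with $q$ at every point of $A$ is within $1-q(A)<\varepsilon$ of $q$. The closed set $\{p:d_{\mathsf{TV}}(p,q)\ge\varepsilon\}$ therefore has $\kappa\le k+1$, and the bound follows. If this set is empty, $D=1$ suffices. ∎

### 4.2 Proof of Theorem 4(a)

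To test quickly, we arrange that every alternative moves a constant fraction of the memory. The following lemma is proved in Appendix B.

**Lemma 10.** *Let $d=\lceil50\sqrt n\rceil$. There are real $d\times d$ matrices $A_1,\ldots,A_n$ with $\|A_x\|\le3$ and the following property. For every $v\in\mathbb R^n$, at least $d/256$ singular values of $A(v)=\sum_xv_xA_x$ are at least $\|v\|_2/8$.*

On $\mathbb C^d\oplus\mathbb C^d$ put
$$H_x=\begin{pmatrix}0&A_x-A(u)\\(A_x-A(u))^{\mathsf T}&0\end{pmatrix},\qquad\|H_x\|\le6,$$
and set
$$\alpha=2^{-11}\delta,\qquad\eta=\frac{\alpha\delta\varepsilon}{1152\sqrt n},\qquad\beta=\frac{\eta\varepsilon}{8\sqrt n}.$$

An epoch starts in the maximally mixed state of the first block. On reading $x$, the machine applies $e^{-i\eta H_x}$, and then with probability $\beta$ it measures which block it is in. If it finds the second block, it halts with $\mathcal H_1$. If it finds the first, it halts with $\mathcal H_0$ with probability $\alpha$, and otherwise starts a new epoch.

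Let $\phi(p)$ be the probability that an epoch ends in the second block. Let $s_1,\ldots,s_d\le6$ be the singular values of $A(p-u)$, and let $N$ be the length of an epoch. The singular value decomposition splits $H(p)$ into $2\times2$ blocks, so Lemma 9 gives
$$\Big|\phi(p)-\frac1d\sum_j\mathbb E\sin^2(N\eta s_j)\Big|\le\frac{144\eta^2}\beta=\alpha\delta. \tag{5}$$

Under $u$ we get $\phi\le\alpha\delta$. Each epoch halts with probability at least $\alpha$, so the error is at most $\phi/\alpha\le\delta$.

If $d_{\mathsf{TV}}(p,u)>\varepsilon$, then $\|p-u\|_2>2\varepsilon/\sqrt n$. At least $d/256$ of the $s_j$ are then at least $\varepsilon/(4\sqrt n)$. For each of these, since $2\eta s_j\le\pi/2$,
$$\big|\mathbb Ee^{2iN\eta s_j}\big|=\frac\beta{|e^{-2i\eta s_j}-(1-\beta)|}\le\frac\beta{\sin(2\eta s_j)}\le\frac\beta{\eta s_j}\le\frac12 .$$
Thus $\mathbb E\sin^2(N\eta s_j)\ge1/4$. By (5), $\phi\ge2^{-10}-\alpha\delta\ge2^{-11}$, and the error is at most $\alpha/\phi\le\delta$.

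By Wald's identity, the expected number of samples is at most $1/(\alpha\beta)=O(n/(\varepsilon^2\delta^3))$. ∎

Taking $\delta=1/6$ and applying Markov's inequality gives error $1/3$ after a fixed number $O(n/\varepsilon^2)$ of samples, which is the setting of part (b).

### 4.3 Proof of the upper bound in Theorem 5

Let $f_0,f_1$ satisfy (1), with programs of size $s=b^*$. We first turn each polynomial into the bias of a coin, and then compare the squares of the two biases.

**A coin with bias proportional to $f_i$.** On distributions, each edge label can be written as $\sum_xp_x\ell^x_{jk}$. Let $d=\lceil\sqrt{s+1}\rceil$. Choose traceless Hermitian $d\times d$ matrices $F_1,\ldots,F_s$ that are orthonormal for the trace inner product, and define
$$\Psi_x(\rho)=\operatorname{tr}(\rho)\frac Id+\sum_{j<k}2\lambda^{k-j}\ell^x_{jk}\operatorname{tr}(F_j\rho)F_k .$$
This map preserves the trace, and its Choi matrix is positive definite at $\lambda=0$. Fix $\lambda>0$ small enough that every $\Psi_x$, for both programs, is a channel and that $I/d+\lambda F_1$ is a state.

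A *toss* starts in this state. At each step, with probability $1/2$ it applies $\Psi_x$ for the current sample $x$. Otherwise it ignores the sample, performs the measurement $\{(I\pm F_s)/2\}$, and ends with outcome $Y=\pm1$.

Exactly $t$ channels are applied with probability $2^{-t-1}$. In that case the expected coefficient of $F_s$ is $2^t\lambda^s$ times the sum over the paths with $t$ edges. Summing over $t$,
$$\mu_i:=\mathbb EY=\tfrac12\lambda^sf_i(p).$$

**Squaring the bias.** A *trial* for $f_i$ uses one more qubit, initially $|0\rangle$. After each toss, the qubit is rotated by the angle $\eta Y$ and is then measured with probability $\beta$. The measurement ends the trial, which *succeeds* if the outcome is $|1\rangle$.

The success probability is $w_i=\mathbb E\sin^2(\eta\Sigma)$, where $\Sigma=Y_1+\cdots+Y_N$ and $N$ is an independent geometric variable with mean $1/\beta$. We have
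$$\mathbb E\Sigma^2=\frac1\beta+\frac{2(1-\beta)}{\beta^2}\mu_i^2,\qquad\Big|\frac{w_i}{\eta^2}-\mathbb E\Sigma^2\Big|\le\frac{\eta^2\,\mathbb EN^4}3 .$$
Choosing first $\beta$ and then $\eta$ small makes $\beta^2w_i/(2\eta^2)$ as close to $\mu_i^2$ as we wish, uniformly in $p$.

**The machine.** It picks $i\in\{0,1\}$ uniformly and runs a trial for $f_i$. On success it halts with $\mathcal H_i$, and otherwise it repeats. Its dimension is $4d+2$, and its error on $\Theta_i$ is at most $w_{1-i}/w_i$.

By (1) and compactness, $|\mu_i|$ is bounded away from zero on $\Theta_i$, and the maximum of $\mu_{1-i}^2/\mu_i^2$ there is less than $\delta$. The error is therefore at most $\delta$ for suitable $\beta$ and $\eta$. ∎

Corollary 6 is derived in Appendix D.

## 5. Lower Bounds

For an ergodic machine, the argument of Berg et al. (2022) applies directly. If $\sigma$ is stationary under $q$, it remains stationary under $q+v$ whenever $\Phi_v\sigma=0$, and this imposes only $D^2-1$ real equations on $v\in\mathcal Z$. Halting machines are not ergodic, so we must also control which fixed point is reached.

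### 5.1 The blind subspace of a non-ergodic machine

**Lemma 11.** *Fix a $D$-dimensional tester and a distribution $q$.*

*(a) There is a subspace $V\subseteq\mathcal Z$ of codimension at most $2(D^2-1)$ such that $a(p)=a(q)$ for every distribution $p\in q+V$.*

*(b) If $q$ has full support, there is a subspace $V\subseteq\mathcal Z$ of codimension at most $D^2-1$ such that $a(p)=a(q)$ for every distribution $p\in q+V$ of full support.*

*For a classical machine with $S$ states, $D^2$ can be replaced by $S$.*

*Proof.* For $v\in\mathcal Z$, the map $\Phi_v$ takes values in the traceless Hermitian matrices, which have dimension $D^2-1$. For a classical machine the values are also diagonal, which leaves dimension $S-1$. Put $\sigma=E_q\rho_0$.

(a) Let $V=\{v\in\mathcal Z:\Phi_v\sigma=\Phi_vG_q=0\}$. For $p\in q+V$ we have $\Phi_p\sigma=\sigma$, and (2) gives $\rho_0-\sigma=(\mathrm{id}-\Phi_p)G_q$. Applying $E_p$ yields $E_p\rho_0=\sigma$.

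(b) Put $\sigma_\gamma=R_{q,\gamma}\rho_0$ and $V_\gamma=\{v\in\mathcal Z:\Phi_v\sigma_\gamma=0\}$. Take a sequence $\gamma\to0$ along which the orthogonal projections onto $V_\gamma$ converge. Their limit is the projection onto a subspace $V$ of codimension at most $D^2-1$.

Let $p=q+v$ have full support, with $v\in V$. Choose $v_\gamma\in V_\gamma$ tending to $v$. Then $p_\gamma=q+v_\gamma$ is eventually a distribution of full support, and
$$\sigma_\gamma=\gamma\rho_0+(1-\gamma)\Phi_q\sigma_\gamma=\gamma\rho_0+(1-\gamma)\Phi_{p_\gamma}\sigma_\gamma .$$
Applying $E_{p_\gamma}$, rearranging and dividing by $\gamma$ gives $E_{p_\gamma}\sigma_\gamma=E_{p_\gamma}\rho_0$.

By (3), $\sigma_\gamma\to\sigma$. Lemma 8 then gives $E_p\sigma=E_p\rho_0$. Also $\Phi_v\sigma=\lim\Phi_{v_\gamma}\sigma_\gamma=0$, so $\sigma$ is fixed by $\Phi_p$. Hence $E_p\rho_0=\sigma$. ∎

### 5.2 Proof of the lower bounds in Theorems 1 and 2, and of Corollary 3

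A valid tester has $a(q)<1/2<a(p)$ for all $p\in\Theta$. So the affine space $q+V$ of Lemma 11(a) misses $\Theta$, and $\kappa\le2(D^2-1)$. Under the full support assumption, part (b) gives $\kappa\le D^2-1$. This completes the proof of Theorem 2.

For classical machines the same argument gives $\kappa\le2(S^*-1)$ and $\kappa\le S^*-1$, respectively. Together with the upper bound of Theorem 2, this proves Corollary 3.

For Theorem 1, restrict the alphabet to the support of $q$ and take $V$ from Lemma 11(b). The distributions in $q+V$ form a nonempty polytope, defined by nonnegativity and at most $D^2$ linear equations. A vertex $p^\circ$ of this polytope is supported on a set $A$ with $|A|\le D^2$.

If $D^2<k$, then $d_{\mathsf{TV}}(p^\circ,q)\ge1-q(A)>\varepsilon$. Moving $p^\circ$ slightly toward $q$ gives a distribution in $q+V$ that has full support and is still more than $\varepsilon$ from $q$. The tester treats it as it treats $q$, a contradiction. ∎

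### 5.3 Proof of Theorem 4(b)

We use the following contraction inequality, proved in Appendix C.

**Lemma 12.** *Let $\rho\pm\Delta$ be states. Let $g(\theta)$ be the mutual information between a uniform sign $b$ and a system in the state $\rho+b\theta\Delta$. Then $g(\theta)\le\theta^2g(1)$ for $0\le\theta\le1$.*

Identify $[n]$ with $[n/2]\times\{\pm1\}$ and put $\theta=3\varepsilon$. Draw a uniform bit $\xi\in\{0,1\}$ and independent uniform signs $Z_1,\ldots,Z_{n/2}$, and let
$$p(j,b)=\frac{1+\xi\theta Z_jb}n .$$
Then $p=u$ if $\xi=0$, and $d_{\mathsf{TV}}(p,u)=3\varepsilon/2$ if $\xi=1$.

Let $M_t$ be the memory after $t$ samples, and let $X=(J,B)$ be the next sample. Marginally, $X$ is independent of $\xi$. Given $\xi=0$, it is also independent of $M_t$. Data processing and the chain rule give
$$I(\xi;M_{t+1})-I(\xi;M_t)\le I(\xi;X\mid M_t)\le I(\xi M_t;X)=\tfrac12I(M_t;X\mid\xi=1).$$

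Now condition on $\xi=1$. The index $J$ is independent of $(M_t,Z)$. Given $J=j$, the sign $B$ is a noisy copy of $Z_j$ with correlation $\theta$. By Lemma 12, the independence of the $Z_j$, and Holevo's bound,
$$I(M_t;X)\le\frac{2\theta^2}n\sum_jI(M_t;Z_j)\le\frac{2\theta^2}nI(M_t;Z)\le\frac{2\theta^2}n\log_2D .$$

Summing over $t$ gives $I(\xi;M_T)\le9T\varepsilon^2(\log_2D)/n$. By Fano's inequality, error at most $1/3$ requires $I(\xi;M_T)>0.08$ bits. The claim follows. ∎

### 5.4 Proof of the lower bound in Theorem 5

Take a tester of dimension $D$ and error at most $\delta$. By Lemma 8, the matrix $G_p$ in (2) is bounded on the compact set $\Theta_0\cup\Theta_1$. By (3), $a_\gamma(p)=\operatorname{tr}(\Pi R_{p,\gamma}\rho_0)$ therefore converges to $a(p)$ uniformly on this set.

Since $\delta\le1/3$, we have $\delta/(1-\delta)<\sqrt\delta$. For small $\gamma$, condition (1) is thus satisfied by
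$$f_1=a_\gamma\det\big(\mathrm{id}-(1-\gamma)\Phi_p\big),\qquad f_0=(1-a_\gamma)\det\big(\mathrm{id}-(1-\gamma)\Phi_p\big).$$

By Cramer's rule, each $f_i$ is a bordered determinant of order $D^2+1$ whose entries are affine in $p$. A determinant of order $m$ has a branching program of size $O(m^3)$ (Mahajan and Vinay, 1997). Hence $b^*=O(D^6)$. ∎

## 6. Quantum Samples: Proof of Theorem 7

Write $\Phi_\omega(\rho)=\Phi(\rho\otimes\omega)$, which is linear in $\omega$. Let $\mathcal Z$ now denote the traceless Hermitian $d\times d$ matrices, and read "full support" as "positive definite". The span of the Kraus operators of $\Phi_\omega$ is the same for all positive definite $\omega$. Lemmas 8 and 11 therefore hold with the same proofs.

The ladder machine also carries over. Given a linear map $\omega\mapsto H(\omega)$, put $\hat H=\sum_jH(O_j)\otimes O_j$, where the $O_j$ form an orthonormal basis of the Hermitian $d\times d$ matrices. At each step, apply $e^{-i\eta\hat H}$ to the memory and the sample, and discard the sample. The first-order term is $-i\eta[H(\omega),\rho]$, and $\|H(\omega)\|\le\|\hat H\|$ for states $\omega$. So Lemma 9 holds with $h=\|\hat H\|$. Taking $H(\omega)=L(\omega-\operatorname{tr}(\omega)I/d)$ in Section 4.1 again gives dimension at most $\sqrt{\kappa-1}+4$.

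*Upper bound.* Let $m=\lfloor(1-\varepsilon)d\rfloor+1\le k+1$. Let $V$ consist of the matrices in $\mathcal Z$ whose upper left $m\times m$ block is zero.

Suppose $\omega-I/d\in V$. Its quadratic form vanishes on a subspace of dimension $m$, so it has at most $d-m$ negative eigenvalues. Each is at least $-1/d$, so $\frac12\|\omega-I/d\|_1\le1-m/d<\varepsilon$. Thus $\kappa\le m^2$ for the closed set of states at distance at least $\varepsilon$. This gives $Q^*<m+4$, and hence $Q^*\le k+4$.

*Lower bound.* Take $V$ from Lemma 11(b). Let $\omega^\circ$ be an extreme point of the set of states in $I/d+V$, and let $\ell$ be its rank. The Hermitian matrices supported on its range form a space of dimension $\ell^2$. If $\ell^2>D^2$, this space contains a nonzero $X\in V$. Then $\omega^\circ\pm tX$ are states for small $t$, contradicting extremality. Hence $\ell\le D$. For a classical memory, the same argument gives $\ell^2\le S$.

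If $\ell<k$, then $\frac12\|\omega^\circ-I/d\|_1\ge1-\ell/d>\varepsilon$. Moving slightly toward $I/d$ gives a contradiction, as in Section 5.2. So $D\ge k$ and $S\ge k^2$. ∎

## Appendix A. Proof of Lemma 8

We use the following fact (Lindblad, 1999; Wolf, 2012, Chapter 6). If a channel has a positive definite fixed point, then the fixed points of its adjoint are exactly the matrices that commute with all its Kraus operators and their adjoints.

All distributions in this proof have full support. The Kraus operators of $\Phi_p$ then span a space $\mathcal K$ that does not depend on $p$.

Let $U_p$ be the range of the positive semidefinite matrix $E_p(I)$. This matrix is fixed by $\Phi_p$, so every member of $\mathcal K$ maps $U_p$ into itself. Every fixed point $X$ satisfies $-\|X\|E_p(I)\preceq X\preceq\|X\|E_p(I)$, and is therefore supported on $U_p$.

We claim that $U_p$ does not depend on $p$. Fix $p,p'$, and let $P$ be the projection onto $U_{p'}^\perp$. For any distribution $w$, the operator $\Phi_w^*(P)$ lies between $0$ and $I$ and vanishes on $U_{p'}$. Hence $\Phi_w^*(P)\preceq P$.

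The sequence $(\Phi_{p'}^*)^t(P)$ thus decreases. Its limit is $E_{p'}^*(P)$, whose trace is $\operatorname{tr}(PE_{p'}(I))=0$. So we can choose $t$ with $(\Phi_{p'}^*)^t(P)\preceq P/2$.

Write $p=cp'+(1-c)w$ with $0<c<1$. Expanding the $t$-th power gives
$$(\Phi_p^*)^t(P)\preceq(1-c^t/2)P .$$
Taking the trace against the fixed point $E_p(I)$ shows that $\operatorname{tr}(PE_p(I))=0$. So $U_p\subseteq U_{p'}$, and the claim follows by symmetry.

Restricted to this common subspace, each $\Phi_p$ is a channel with a positive definite fixed point. A linear map and its adjoint have fixed spaces of equal dimension. By the fact above, $\dim\ker(\mathrm{id}-\Phi_p)$ therefore depends only on $\mathcal K$.

Thus $\mathrm{id}-\Phi_p$ has constant rank, so its kernel and image vary continuously. They are complementary, so the projection $E_p$ varies continuously as well. ∎

## Appendix B. Proof of Lemma 10

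Let all entries of the $A_x$ be independent $\mathcal N(0,1/d)$ variables. For a unit vector $v$, the matrix $A(v)$ has the same law as $A_1$. For a matrix with singular values $s_j$, put $N_r=(\frac1d\sum_js_j^r)^{1/r}$.

We have $\mathbb EN_2^2=1$ and $\mathbb EN_4^4=2+1/d\le3$. Hölder's inequality gives $\mathbb EN_1\ge3^{-1/2}>0.57$. The norms $N_1\le N_2$ are both $(1/d)$-Lipschitz functions of $d^2$ standard Gaussians. By Gaussian concentration,
$$N_1(A(v))\ge\tfrac12\quad\text{and}\quad N_2(A(v))\le1.07$$
except with probability $2e^{-d^2/500}$. The standard bound on the norm of a Gaussian matrix gives $\Pr(\|A_x\|>3)\le e^{-d/2}$.

Take a $1/8$-net of the unit sphere of size at most $17^n$. Since $2\cdot17^ne^{-d^2/500}+ne^{-d/2}<1$, some choice of matrices satisfies all these bounds on the net. For that choice and every unit vector $v$,
$$N_2(A(v))\le\tfrac87\cdot1.07<2,\qquad N_1(A(v))\ge\tfrac12-\tfrac28=\tfrac14 .$$

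If a fraction $\varphi$ of the singular values are at least $1/8$, Cauchy–Schwarz gives $\frac14\le\frac18+2\sqrt\varphi$. Hence $\varphi\ge1/256$. ∎

## Appendix C. Proof of Lemma 12

Restrict to the support of $\rho$, and let $\mathsf S$ be the von Neumann entropy in nats. Then
$$g(\theta)=\mathsf S(\rho)-\tfrac12\mathsf S(\rho+\theta\Delta)-\tfrac12\mathsf S(\rho-\theta\Delta),\qquad g(0)=g'(0)=0 .$$
For $|\theta|<1$, the integral representation of the logarithm gives
$$-\frac{d^2}{d\theta^2}\mathsf S(\rho+\theta\Delta)=\int_0^\infty\operatorname{tr}\big[(\Delta(\rho+\theta\Delta+yI)^{-1})^2\big]\,dy .$$

Let $\lambda_j(y)\in[-1,1]$ be the eigenvalues of $(\rho+yI)^{-1/2}\Delta(\rho+yI)^{-1/2}$. Then
$$g''(\theta)=\frac12\int_0^\infty\sum_j\lambda_j^2\big[(1+\theta\lambda_j)^{-2}+(1-\theta\lambda_j)^{-2}\big]\,dy,$$
which is nondecreasing on $[0,1)$. Hence $g(\theta)/\theta^2=\int_0^1(1-s)g''(s\theta)\,ds$ is nondecreasing too. Continuity at $\theta=1$ finishes the proof. ∎

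## Appendix D. Proof of Corollary 6

Joining branching programs in parallel adds their polynomials, and joining them in series multiplies them. In both cases the sizes at most add.

**(a)** The polynomial
$$f_1=\sum_{x,y}(p_{xy}-p_{x\cdot}\,p_{\cdot y})^2$$
has a program of size $O(nm)$, because each marginal probability is a single label. It vanishes on the null and has a positive minimum on the alternative. Taking $f_0$ to be a small positive constant gives (1), and Theorem 5 gives the upper bound.

For the lower bound, apply Lemma 11(b) at the uniform distribution $u$. Add the $n+m-2$ equations that make both marginals uniform. A vertex of the resulting polytope has support of size at most $D^2+n+m-2$. If $D^2<nm/8$, its distance from $u$ exceeds
$$\frac{(n-1)(m-1)}{nm}-\frac18\ge\frac18\ge3\varepsilon .$$
The same holds for a nearby point $p$ of the polytope that has full support.

Suppose $p$ were within $\varepsilon$ of a product distribution. Both factors would then be within $\varepsilon$ of uniform, so $p$ would be within $3\varepsilon$ of $u$. Hence $p$ belongs to the alternative. But $a(p)=a(u)$, a contradiction.

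**(b)** The lower bound follows from Theorem 1. For the upper bound we use a product in the style of Newman (1964). Put $\zeta=\varepsilon/16$ and $J=\lceil\log_2(1/\zeta)\rceil$. For even $m$, let
$$P_m(z)=\prod_{j=0}^J(2^{-j}+z)^m .$$
Every $z\in[\zeta,1]$ satisfies $2^{-j}\le z\le2^{1-j}$ for some $0\le j\le J$. Therefore
$$0\le P_m(-z)\le3^{-m}P_m(z)\qquad\text{for }\zeta\le z\le1. \tag{6}$$

Choose $m=O(\log(1/\zeta))$ with $3^{-m}\le\zeta$. By (6), the function $w(z)=zP_m(z)/(P_m(z)+P_m(-z))$ is within $\zeta$ of $z_+=\max\{z,0\}$ on $[-1,1]$.

For $y\ge0$ and $z=(1-y)/(1+y)$, we have $(1-y)_+=2z_+/(1+z_+)$. So $\psi(y)=2w(z)/(1+w(z))$ is within $4\zeta$ of $(1-y)_+$ on $[0,\infty)$. It is a rational function of degree $O(\log^2(2/\varepsilon))$ with no pole there.

Since $d_{\mathsf{TV}}(p,u)=\frac1n\sum_x(1-np_x)_+$, the function
$$\Gamma(p)=\frac12\Big(\frac1n\sum_x\psi(np_x)-\tau-\frac\varepsilon2\Big)$$
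lies in $[-1,-\zeta]$ under the null and in $[\zeta,1]$ under the alternative.

Write $\psi(np_x)=a_x/b_x$ in lowest terms. By Horner's rule, $a_x$ and $b_x$ have programs of size $O(\log^2(2/\varepsilon))$. The polynomial $\sum_xa_x\prod_{x'\ne x}b_{x'}$ is computed by two chains of programs for $b_1,\ldots,b_n$, with a program for $a_x$ crossing from the first chain to the second at position $x$. Hence $\Gamma=A/B$, where $B=\prod_xb_x$ is nonzero at every distribution, and both $A$ and $B$ have programs of size $O(n\log^2(2/\varepsilon))$.

Finally, take an even $m'=O(\log(1/\delta))$ with $3^{-m'}<\sqrt\delta$, and set
$$f_1=\prod_{j=0}^J(2^{-j}B+A)^{m'},\qquad f_0=\prod_{j=0}^J(2^{-j}B-A)^{m'}.$$
By (6), these satisfy (1). Their programs have size $O(n\log^3(2/\varepsilon)\log(1/\delta))$, and Theorem 5 gives the result. ∎
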